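# THE PRICE OF COUNTING A ROLLOUT MORE THAN ONCE: EXACT LIMITS OF EFFECT-CLASS EXPLORATION INSIDE GRPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Effect-Class Exploration (ECE) saves interactions by continuing one rollout per immediate environmental outcome. To run inside GRPO, it copies that rollout to every candidate in its class. We ask how good a policy this combination learns. With binary rewards, it chooses among effects as an expected-utility investor chooses among independent assets. We determine the worst-case cost of this behavior exactly, for every pool width $M\ge4$. For fixed continuations, every stationary policy retains at least a fraction $r_M$ of the optimal success probability and fails at most $\Lambda_M$ times as often as the optimum. Both constants are explicit and sharp, with $r_M\sim3(4M)^{-1/3}$ and $\Lambda_M\sim\sqrt M/2$. At ECE's default width they are $0.819$ and $1.43$, and the guarantee vanishes as pools widen. We also find the tight dependence on task difficulty and the number of effects, and show that learning can stall even when continuations are trainable. A pairwise advantage rule restores convergence to the optimum in these settings, using at most one extra continuation per pool.

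## 1 INTRODUCTION

Language agents often propose different actions that change the environment in the same way. ECE (Anonymous, 2026) exploits this by probing $M$ candidates, grouping them by their one-step effects, and finishing one representative from each group. Class-size weights make the resulting additive policy gradient unbiased.

Practical training usually relies on a nonlinear host such as GRPO (Shao et al., 2024). ECE's host adapter therefore builds a *multiplicity-expanded batch*, in which each representative appears once for every member of its class. Its authors restrict their guarantee to the additive update and test the adapter empirically. GRPO has a guarantee of its own: with independent binary rewards, it ascends an increasing function of success probability (Davis & Recht, 2025). What does the combination learn, and how much can it lose?

The difficulty is that *a class's size now affects how its reward is normalized*. One success in a small class looks exceptional and earns a large advantage per candidate. One success in a large class looks like agreement among many rollouts. Class sizes depend on the policy, so this distortion changes during learning, and a single biased update says little about the final policy.

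We make three contributions:

- **The exact price of multiplicity expansion.** We identify the adapter's objective and find the best possible success and failure guarantees for its stationary policies at every width (Theorem 1).
- **A description of when the loss occurs.** The objective has correct global maximizers on all tasks exactly when the best effect succeeds at least half the time. Below this threshold, we determine the loss up to universal constants (Theorem 2). Trainable continuations introduce a separate stall (Theorem 3).
- **A repair costing at most one continuation.** Paired-block advantages equal the host's advantages on pools without repeated effects and remove both failures (Theorem 4).

## 2 Related Work

**Objectives of group-relative updates.** Davis & Recht (2025) derive the objective of binary-reward GRPO, including its arcsine limit. Zhou et al. (2026) study the pairwise, or U-statistic, structure of group-relative gradients. We use both ideas. Liu et al. (2025) propose removing standard-deviation normalization, and Bereket & Leskovec (2025) show that it can cause overconfidence. Our question concerns binary tasks on which the host alone has the correct optimum.

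**Shared outcomes and prefixes.** The closest work is Gupta (2026), who characterizes finite-group updates under shared tool outcomes and gives a Bernoulli example in which the update reverses. The between-class bias studied here has the same mechanism, and we do not claim reversal as new. Lee (2027) quantifies the credit lost by shared draws on a fixed tree, observes that a draw common to all rollouts receives none, and constructs a count objective. These results describe the expected update. We bound the quality of every stationary policy, over all success probabilities and any number of classes, and give matching constructions. To our knowledge, no such guarantee was known. Theorems 1 and 2 also apply to a cache holding one independent Bernoulli outcome per action and group.

**Utility and equilibrium quality.** Utilities with concave and convex regions go back to Friedman & Savage (1948). Our main guarantee follows the pattern of smoothness arguments for the price of anarchy (Roughgarden, 2015): an inequality valid at every policy is applied at equilibrium. The repair extends the leave-one-out idea (Kool et al., 2019) from the baseline to the normalizer.

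## 3 Preliminary Study

Two calculations at ECE's default width $M=8$ illustrate the problem. Both are instances of the constructions in Appendix A.2.

First, let three effects succeed with probabilities $0.80$, $0.80$, and $0.83$. Start near an equal mixture of the first two. GRPO with direct sampling increases the probability of the third effect. With multiplicity expansion, that probability converges to zero.

Next, let successes be rare, with one good effect and many minor effects that are each about 73% as likely to succeed. From the uniform policy, the adapter raises the good effect's probability to about $0.32$ and stops. It loses about 18% of the attainable success probability.

> **Portfolio Effect**
>
> Copying a rollout makes every candidate in its class succeed or fail together. A normalized host then responds to the distribution of the successful share of the pool, and it can give up expected success to change that distribution.

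## 4 Method

### 4.1 Learning Objective

Fix one node with $n\ge2$ effect classes, finitely many trajectories, and binary return $G$. The trajectory law $P_\theta$ is differentiable and has parameter-independent support. Let $p_e$ be the probability of effect $e$, and let $q_e$ be the success probability conditional on that effect. Then

$$J=\sum_e p_eq_e,\qquad q_*=\max_e q_e .$$

We label a best class as class 1. The environment may be deterministic, since language histories and sampled continuations already make $G$ random within a class.

### 4.2 Hosts and Multiplicity Expansion

A *host* of width $M\ge2$ is specified by positive weights $\omega_1,\dots,\omega_{M-1}$. On a group with $k$ successes, it computes

$$A_i=\omega_k\Big(G(\tau_i)-\frac kM\Big),\qquad \widehat g=\frac1M\sum_{i=1}^M A_i\nabla\log P_\theta(\tau_i), \tag{1}$$

with zero advantages if $k\in\{0,M\}$. GRPO has $\omega_k=M/\sqrt{k(M-k)}$. Define

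$$\lambda(x)=\Big(1-\frac1M\Big)\mathbb E\,\omega_{1+\mathrm{Bin}(M-2,x)},\qquad h(x)=\int_0^x\lambda(t)\,dt. \tag{2}$$

Write $\lambda_{\min},\lambda_{\max}$ for the extremes of $\lambda$ on $[0,1]$. Direct sampling has expected update $\lambda(J)\nabla J=\nabla h(J)$ (Davis & Recht, 2025; see Lemma 1).

ECE draws $M$ independent candidates and continues one uniformly chosen member of each occupied class. Its adapter applies Eq. (1) after replacing every candidate by its class's representative (Anonymous, 2026, Appendix A.4). We call this update $\widehat g_{\rm exp}$.

### 4.3 The Objective of the Expanded Batch

Let $G_e\sim\mathrm{Bernoulli}(q_e)$ be independent, and set

$$S=\sum_e p_eG_e,\qquad \Phi(p)=\mathbb E\,h(S),\qquad D_e=\frac{\partial\Phi}{\partial p_e}=\mathbb E[G_e\lambda(S)].$$

Also write $D=\sum_ep_eD_e=\mathbb E[S\lambda(S)]$.

**Proposition 1 (Expected update).** *For every host and parameterization,*

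$$\mathbb E\,\widehat g_{\rm exp}=\sum_e(D_e-D)\nabla p_e+\sum_e\kappa_e\,p_e(1-p_e)\nabla q_e, \tag{3}$$

*where each $\kappa_e\in[\lambda_{\min},\lambda_{\max}]$.*

For the choice among effects, expansion thus replaces $h(\mathbb ES)$ by $\mathbb Eh(S)$. This is the expected utility of a portfolio $p$ of independent binary assets. GRPO's utility is concave below $1/2$ and convex above it. Within a class, the learning signal acquires an extra factor $1-p_e$, analogous to the fixed-tree attenuation of Lee (2027).

### 4.4 Paired-Block Advantages

Our repair starts with the occupied classes as *blocks*. If one holds more than $M/2$ candidates, split it by index order into two blocks whose sizes differ by at most one. Continue one uniform representative $\tau_c$ from each block $c$. With block sizes $m_c$ and weights $x_c=m_c/M$, define

$$k_{cd}=\Big\lfloor\frac{m_c+m_d}{2}\Big\rfloor+\sum_{b\ne c,d}m_bG(\tau_b),$$

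$$A_c=\sum_{d\ne c}x_d\,\omega_{k_{cd}}\big(G(\tau_c)-G(\tau_d)\big),\qquad \widehat g_{\rm pair}=\sum_cx_cA_c\nabla\log P_\theta(\tau_c). \tag{4}$$

We always have $1\le k_{cd}\le M-1$. The scale of each comparison depends on neither of the two rewards being compared.

## 5 Results

### 5.1 Setup

We study expected on-policy updates at one node, without clipping, KL penalties, or length normalization.

With *fixed continuations*, $q$ is fixed and $p=\operatorname{softmax}(b)$ is trained from an interior point. Every $q$ is realized by a deterministic two-step task: the first action chooses $e$, and a frozen policy then takes the winning action with probability $q_e$. The ordinary and natural (Kakade, 2001) flows of Eq. (3) are

$$\dot b_e=p_e(D_e-D)\qquad\text{and}\qquad\dot p_e=p_e(D_e-D). \tag{5}$$

Both ascend $\Phi$. We call $p$ *stationary* if $D_e\le D$ for every $e$, which forces equality on its support. Stationary policies include all local maximizers of $\Phi$ on the simplex and all interior rest points. For direct sampling, the corresponding condition forces $J=q_*$.

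### 5.2 Main Results

**Theorem 1 (Exact price of multiplicity expansion).** *For GRPO with $M\ge4$, define*

$$r_M=\min_{0\le t\le1}\Big\{t+(1-t)\frac{\lambda(t)}{\lambda(0)}\Big\},\qquad \Lambda_M=\frac{\lambda(0)}{\lambda(1/2)}.$$

*(a) On every task, every stationary policy satisfies*

$$J\ge r_M\,q_*,\qquad 1-J\le\Lambda_M(1-q_*).$$

*(b) Both constants are sharp. For every $\eta>0$, there is a task on which both flows converge from the uniform policy to a strict local maximizer with $J<(r_M+\eta)q_*$. There is also a three-class task on which both converge from an interior point to a local maximizer with $1-J>(\Lambda_M-\eta)(1-q_*)$.*

*(c) As $M\to\infty$, $r_M\sim3(4M)^{-1/3}$ and $\Lambda_M\sim\sqrt M/2$.*

*Proof sketch.* Conditioning on the best class's reward gives $D_1-D\ge\lambda(0)(r_Mq_*-J)$ at every policy. One good effect and many minor effects with rare successes make this inequality asymptotically tight. A second pointwise inequality controls failure, and two equally good effects that exclude a better one make it tight. Appendix A.2 gives the proof. □

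| Width $M$ | 2 or 3 | 4 | 8 | 16 |
|---|---|---|---|---|
| Success fraction $r_M$ | 1 | 0.960 | 0.819 | 0.675 |
| Failure multiplier $\Lambda_M$ | 1 | 1.07 | 1.43 | 2.00 |

Table 1: **Worst-case stationary performance.** Entries are rounded evaluations of the formulas. For $M\le3$, $\lambda$ is constant and there is no loss. At $M=4$, the exact values are $1-4(2-\sqrt3)/27$ and $4(2-\sqrt3)$.

The second construction uses an exact tie, so its local maximum is not strict. Parts (a) and (b) remain true with a positive stabilizer inside GRPO's square root, using the corresponding $\lambda$.

### 5.3 Generality across Tasks and Hosts

The success bound in Theorem 1 is approached by hard tasks with many effects. The next result measures how much each feature matters.

**Theorem 2 (Difficulty and class count).** *Consider GRPO with $M\ge4$.*

*(a) If $q_*\ge1/2$, every global maximizer of $\Phi$ has $J=q_*$. For each $0<q_*<1/2$ and $n\ge3$, there is a task on which none does.*

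*(b) Let $0<q_*\le1/2$ and*

$$\rho=\max\{\sqrt{q_*},\;M^{-1/3},\;n^{-1/3}\}.$$

*Every stationary policy has $J\ge\rho q_*/8$. For every such $(M,n,q_*)$, some task has $J\le20\rho q_*$ at every global maximizer, and at every limit point of either flow started from the uniform policy.*

On hard tasks, a better optimizer therefore cannot remove the loss. With wide pools and many effects, worst-case success has order $q_*^{3/2}$. The constants in part (b) are not optimized, and Theorem 1 is the informative bound at small widths.

No other count-dependent normalizer avoids the problem.

**Proposition 2 (Only constant weights are safe).** *A host's stationary policies are optimal on every task if and only if $\omega_1=\dots=\omega_{M-1}$.*

### 5.4 Trainable Continuations

One might hope that training the continuations removes the loss. Call a class *viable* if it contains a successful trajectory. A *tabular* policy assigns a free positive probability to each trajectory.

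**Theorem 3 (Within-class stall).** *The following hold for every host, including those with constant weights.*

*(a) Under the adapter's tabular natural flow, $J\to1$ if at least two classes are viable. If only class $e$ is viable, then*

$$J(t)\longrightarrow1-p_e(0)\big(1-q_e(0)\big).$$

*Direct sampling gives $J\to1$ in both cases.*

*(b) Let $n=2$ and $q_2=0$, and give $p_1$ and $q_1$ separate logits. The adapter's ordinary flow has $1-J(t)\ge1/(\log t+O(1))$. Direct sampling has $1-J(t)=O(1/t)$.*

When the only viable class is represented by a failure, the whole expanded batch fails. That trajectory therefore never receives a negative advantage.

### 5.5 Guarantees for the Repair

**Theorem 4 (Paired blocks restore optimality).** *Fix any host, and put $w=\frac13\min_k\omega_k$ and $\bar w=\max_k\omega_k$. Rule (4) uses at most one more continuation than ECE. It equals the host's update whenever all sampled effects differ. Its expectation is*

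$$\mathbb E\,\widehat g_{\rm pair}=\sum_{e<f}w_{ef}\,p_ep_f(q_e-q_f)\nabla\log\frac{p_e}{p_f}+\sum_ew_e\,p_e\nabla q_e, \tag{6}$$

*with policy-dependent coefficients $w_{ef}=w_{fe}$ and $w_e$ in $[w,\bar w]$. Moreover:*

*(a) With fixed continuations, both its ordinary and natural flows give $J\to q_*$. The natural flow satisfies $q_*-J(t)\le\log(1/p_1(0))/(wt)$.*

*(b) Its tabular natural flow satisfies $\dot J\ge wJ(1-J)$. On the task of Theorem 3(b), its ordinary flow has $1-J(t)=O(1/t)$.*

Setting all coefficients $w_{ef},w_e$ to one in Eq. (6) gives $\nabla J$. For GRPO, $w\ge2/3$ at every width.

## 6 Conclusion

Multiplicity expansion turns GRPO's choice among effects into a portfolio problem. We found the exact worst-case cost at each width, its dependence on difficulty and class count, and a repair that adds at most one continuation. ECE's additive guarantee is unaffected, and these worst cases are compatible with its reported empirical gains.

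Our results concern mean dynamics at one node. Training at other nodes may supply missing within-class signal, and the coefficients in Eq. (6) need not give ascent under arbitrary parameter sharing. We have not compared sampling variances. The exact price for graded rewards remains open.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. No training experiments were run, and the proofs have not been independently checked.

## A PROOFS

Throughout, $R_e=S-p_eG_e$. This variable is independent of $G_e$.

### A.1 Estimator Properties

**Lemma 1 (Pair identity).** *Let $(X_i,\psi_i)$, $i\le M$, be iid and integrable, with $X_i\sim\mathrm{Bernoulli}(x)$. If $A_i$ are the host's advantages for rewards $X_i$, then*

$$\mathbb E\Big[\frac1M\sum_iA_i\psi_i\Big]=\lambda(x)\,\mathbb E[(X_1-x)\psi_1].$$

*Proof.* Put $k_{-ij}=\sum_{l\ne i,j}X_l$. A pair with unequal rewards contains exactly one success, so

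$$\frac1M\sum_iA_i\psi_i=\frac1{M^2}\sum_{i<j}\omega_{1+k_{-ij}}(X_i-X_j)(\psi_i-\psi_j). \tag{7}$$

The weight is independent of pair $(i,j)$, and the remaining product has mean $2\mathbb E[(X_1-x)\psi_1]$. Sum over pairs. □

*Proof of Proposition 1.* Given the effect labels $Z_1,\dots,Z_M$, the candidates' potential trajectories are independent with laws $P_\theta(\cdot\mid Z_i)$. Selection uses only labels and independent randomness. We may therefore generate the expanded batch by first drawing independent $\tau_e\sim P_\theta(\cdot\mid e)$ for all classes, then drawing the labels, and returning $(\tau_{Z_i})_i$.

Conditional on $(\tau_e)_e$, this batch is iid with success probability $S$, where $G_e=G(\tau_e)$. Lemma 1 gives

$$\mathbb E[\widehat g_{\rm exp}\mid(\tau_e)_e]=\lambda(S)\sum_ep_e(G_e-S)\nabla\log P_\theta(\tau_e). \tag{8}$$

Write the score as $\nabla\log p_e+\zeta_e$, where $\mathbb E\zeta_e=0$ and $\mathbb E[G_e\zeta_e]=\nabla q_e$. The first part contributes $(D_e-D)\nabla p_e$. Given $R_e$, the factor $\lambda(S)(G_e-S)$ is affine in the binary variable $G_e$, with slope

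$$(1-p_e-R_e)\lambda(p_e+R_e)+R_e\lambda(R_e).$$

The two coefficients of $\lambda$ are nonnegative and sum to $1-p_e$. Averaging proves Eq. (3). □

**Lemma 2 (Shape of GRPO's utility).** *For GRPO with $M\ge4$, put $\delta=1/(M-1)$, $v=x(1-x)$, and $\gamma(x)=(x+\delta)^{-1/2}$.*

*(i) $\lambda(x)=\sum_{j\ge0}c_j(2x-1)^{2j}$ is a polynomial with all $c_j\ge0$ and $c_1>0$. In particular, $\lambda(x)=\lambda(1-x)$, and $\lambda'<0$ on $[0,1/2)$.*

*(ii) $\lambda(0)=\delta^{-1/2}$ and $(v+\delta)^{-1/2}\le\lambda(x)\le\max\{v,\delta\}^{-1/2}$.*

*(iii) $\gamma(x)\le\lambda(x)\le2\gamma(x)+2\gamma(1-x)$. Also, $x\gamma(x)\le h(x)\le\min\{\pi,4x\lambda(x)\}$.*

*Proof.* Let $B\sim\mathrm{Bin}(M-2,x)$. Then $\omega_{1+B}=2(1-W^2)^{-1/2}$, where $MW$ is a sum of $M-2$ independent signs with mean $y=2x-1$. Since $|W|\le1-2/M$, this is a uniformly convergent series in $W^2$ with positive coefficients. Each $\mathbb EW^{2j}$ is an even polynomial in $y$ with nonnegative coefficients and degree at most $M-2$. The $y^2$ coefficient of $\mathbb EW^2$ is $(M-2)(M-3)/M^2>0$. This proves (i). A stabilizer $\epsilon$ replaces $1-W^2$ by $1+4\epsilon-W^2$, and the argument is unchanged.

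For (ii), we have $\lambda(x)=(M-1)\,\mathbb E\big[((1+B)(M-1-B))^{-1/2}\big]$ and

$$\mathbb E[(1+B)(M-1-B)]=M-1+(M-2)(M-3)v.$$

These give $\lambda(0)$ and, by Jensen's inequality, the lower bound. Part (i) gives $\lambda\le\lambda(0)$. Lemma 1 with $\psi_i=X_i$ gives $v\lambda(x)=\mathbb E\sqrt{\bar X(1-\bar X)}\le\sqrt v$, where $\bar X$ is the sample mean.

For (iii), the bounds on $\lambda$ follow from $v\le x$ and $\max\{v,\delta\}\ge(\min\{x,1-x\}+\delta)/3$. Since $\gamma$ decreases, $h(x)\ge x\gamma(x)$. Finally, integrating (ii) and using $2\arcsin\sqrt x\le\pi\sqrt x$ gives

$$h(x)\le\min\{x\delta^{-1/2},\pi\sqrt x\}\le\sqrt{1+\pi^2}\;x\gamma(x)\le4x\lambda(x).\qquad\square$$

We use two facts about the flows in Eq. (5).

First, $\dot\Phi$ equals $\sum_ep_e^2(D_e-D)^2$ or $\sum_ep_e(D_e-D)^2$, respectively. Both flows are polynomial vector fields in $p$ on the compact simplex. By LaSalle's invariance principle, every limit point satisfies $p_e(D_e-D)=0$ for all $e$.

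Second, suppose all classes except one have equal $q_e$ and equal initial mass. They keep equal mass by symmetry. If the exceptional class $e$ has mass $a\in(0,1)$, then $\dot a$ is a positive multiple of $D_e-D_f$, where $f$ is any other class.

### A.2 Proof of Theorem 1

**Guarantees.** Put $T=p_1+R_1$. Conditioning on $G_1$ gives

$$D_1-D=q_*\mathbb E[(1-T)\lambda(T)]-(1-q_*)\mathbb E[R_1\lambda(R_1)]. \tag{9}$$

By the definition of $r_M$, $(1-T)\lambda(T)\ge\lambda(0)(r_M-T)$. Also $\lambda(R_1)\le\lambda(0)$, and $J=q_*p_1+\mathbb ER_1$. Hence

$$D_1-D\ge\lambda(0)\big[q_*(r_M-p_1-\mathbb ER_1)-(1-q_*)\mathbb ER_1\big]=\lambda(0)(r_Mq_*-J).$$

Writing $G_1-S=(1-S)-(1-G_1)$ instead gives

$$D_1-D\ge\lambda(1/2)(1-J)-\lambda(0)(1-q_*).$$

At a stationary policy $D_1-D\le0$, which proves (a).

**Sharpness for success.** The function minimized by $r_M$ is

$$F(t)=1-(1-t)\big(1-\lambda(t)/\lambda(0)\big).$$

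By Lemma 2(i), $F(t)>F(1/2)$ for $t=0$ and for $t>1/2$. Also $F'(1/2)=1-1/\Lambda_M>0$. Thus a minimizer $t_0$ lies in $(0,1/2)$. Set $\beta=\lambda(t_0)/\lambda(0)<1$, and take

$$q=\varepsilon(1,\beta,\dots,\beta).$$

For fixed $n$, $\Phi$ is a polynomial in $\varepsilon$ and $p$. Since $h(0)=0$, as $\varepsilon\to0$ we have

$$\Phi(p)/\varepsilon\longrightarrow\Psi(p):=h(p_1)+\beta\sum_{e>1}h(p_e),$$

uniformly on the simplex, together with first and second derivatives. On the segment $p(a)=(a,\frac{1-a}{n-1},\dots,\frac{1-a}{n-1})$,

$$\partial_1\Psi-\partial_2\Psi=\lambda(a)-\beta\lambda\Big(\frac{1-a}{n-1}\Big).$$

As $n\to\infty$, this tends uniformly to $\lambda(a)-\lambda(t_0)$.

Choose $0<\xi<\min\{\eta,t_0,1/2-t_0\}$. Take $n$ large, with $1/n<t_0-\xi$, and then $\varepsilon$ small. Along the segment, $D_1-D_2$ is then positive on $[0,t_0-\xi]$ and negative at $t_0+\xi$. From the uniform policy, both flows increase $a$ to the first zero $a_\infty\in(t_0-\xi,t_0+\xi)$. All $D_e$ agree there, so the limit is stationary.

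The Hessian of $\Psi$ at $p(a)$ is diagonal. For this fixed $n$, Lemma 2(i) makes it uniformly negative definite on $|a-t_0|\le\xi$. For small $\varepsilon$, the limit is therefore a strict local maximizer of $\Phi$. Its success satisfies

$$J/q_*=a_\infty+(1-a_\infty)\beta\le r_M+\xi.$$

**Sharpness for failure.** Take success probabilities $(s,s,q_3)$ with $0<s<1$, and put $u=1-s$. At $p=(x,1-x,0)$, the symmetry of $\lambda$ gives

$$D_1=D_2=s^2\lambda(0)+su\lambda(x),\qquad D_3=q_3\big[(s^2+u^2)\lambda(0)+2su\lambda(x)\big].$$

With $L=\lambda(0)/\lambda(x)$, this policy is stationary exactly when

$$q_3\le\mu:=\frac{s^2L+su}{(s^2+u^2)L+2su}=s+\frac{su(2s-1)(L-1)}{(s^2+u^2)L+2su}. \tag{10}$$

Choose $x=1/2$, $s>1/2$, and $s<q_3<\mu$. Since $D_1=D_2$ along the edge $p_3=0$, $\Phi$ is constant on it. Near its midpoint, $D_3<\min\{D_1,D_2\}$, so moving mass out of class 3 increases $\Phi$. The midpoint is thus a local maximizer. Both flows converge to it from $(\frac{1-a}2,\frac{1-a}2,a)$ for small $a>0$.

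At this limit $J=s$, whereas $q_*=q_3$. Finally,

$$\frac{1-s}{1-\mu}=\frac{(s^2+u^2)\Lambda_M+2su}{u\Lambda_M+s}\longrightarrow\Lambda_M\qquad(s\to1).$$

Taking $s$ near one and then $q_3$ near $\mu$ proves (b). For $M=8$ and $s=0.8$, Eq. (10) gives $\mu\approx0.8317$, which verifies the first example of Section 3. Parts (a) and (b) used only part (i) of Lemma 2.

**Asymptotics.** The minimum of $t+\sqrt{\delta/t}$ over $t>0$ is $m_\delta=3(\delta/4)^{1/3}$, attained at $t=(\delta/4)^{1/3}$. Lemma 2(ii) gives $F(t)\le t+\sqrt{\delta/t}$, so $t_0\le r_M\le m_\delta$. It also gives

$$r_M\ge(1-t_0)\Big[t_0+\delta+\sqrt{\delta/(t_0+\delta)}\Big]-\delta\ge(1-m_\delta)m_\delta-\delta.$$

Thus $r_M\sim m_\delta$. The same lemma gives $\lambda(1/2)\to2$ and $\lambda(0)=\sqrt{M-1}$, which proves (c). □

### A.3 Proof of Theorem 2

**The threshold.** Suppose first that all $q_e=q_*$, and put $y=2q_*-1$. Expanding a power of $2S-1=\sum_ep_e(2G_e-1)$ gives

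$$\mathbb E(2S-1)^{2j+1}=\mathbb E\,y^{O_j}.$$

Here $O_j$ counts the classes that appear an odd number of times in $2j+1$ independent draws from $p$. It is a positive odd integer, and it equals one at a vertex. By Lemma 2(i),

$$\Phi(p)=h(1/2)+\sum_j\frac{c_j}{2(2j+1)}\,\mathbb E\,y^{O_j}.$$

If $y\ge0$, then $y^{O_j}\le y$, so every vertex is a maximizer. Now lower the success probabilities to their actual values. The best vertex keeps its value. Since $h$ is strictly increasing, $\Phi(p)$ strictly decreases whenever $p$ gives mass to a suboptimal class. Such a policy cannot be a global maximizer.

If $-1<y<0$, then $y^{O_j}\ge y$, strictly when $O_j\ge3$. For uniform $p$ and $n\ge3$, the event $O_1=3$ has positive probability. As $c_1>0$, the uniform policy strictly beats every vertex. This persists after slightly lowering $q_2,\dots,q_n$, which leaves the first vertex as the only policy with $J=q_*$. This proves (a).

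**The guarantee.** Let $p$ be stationary, and put $z=J/q_*$. Observe that $p_1+\mathbb ER_1\le z$. Lemma 2 and Jensen's inequality give

$$q_*\gamma(z)\le D_1\le D\le\delta^{-1/2}J,\qquad\text{so}\qquad z^2(z+\delta)\ge\delta.$$

Since $\delta\le1/3$, this excludes $z<\delta$. Therefore $2z^3\ge\delta$, and $z\ge(2M)^{-1/3}$.

Fix $e>1$ with $p_e>0$, and define

$$U=\sum_{f\ne1,e}p_fG_f,\qquad U'=\sum_{f\ne1,e}p_f(1-G_f),\qquad T_e=\mathbb E(p_e+U)^{-1/2}.$$

Stationarity gives

$$0\ge D_1-D_e=q_*(1-q_e)\mathbb E\lambda(p_1+U)-q_e(1-q_*)\mathbb E\lambda(p_e+U).$$

As $1-q_*\le1-q_e$, it follows that $q_*\mathbb E\lambda(p_1+U)\le q_e\mathbb E\lambda(p_e+U)$.

Put $V=\mathbb E\gamma(p_1+U)$. Jensen's inequality gives $V\ge\gamma(z)\ge(2z)^{-1/2}$. All $q_f\le1/2$, so $U'$ stochastically dominates $U$, and $\mathbb E\gamma(p_1+U')\le V$. Since $1-p_e-U=p_1+U'$, Lemma 2(iii) yields $q_*V\le2q_e(T_e+V)$. Hence

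$$q_*\le2q_e\big(1+\sqrt{2z}\,T_e\big). \tag{11}$$

This also holds for $e=1$ if we set $T_1=0$.

Summing over the support gives $\sum_ep_eq_eT_e=\mathbb E\sqrt{R_1}\le\sqrt J$. Averaging Eq. (11) with weights $p_e$ therefore gives $q_*\le2J+2\sqrt{2zJ}$. Substituting $J=zq_*$, we obtain

$$\sqrt{q_*}\le z\big(2\sqrt{q_*}+2\sqrt2\big)\le3\sqrt2\,z.$$

Finally, classes with $p_e\ge1/(2n)$ carry at least half the mass and have $T_e\le\sqrt{2n}$. By Eq. (11), each has $q_e/q_*\ge1/(2+4\sqrt{nz})$. Thus $4z+8\sqrt{nz^3}\ge1$, which is impossible if $z<n^{-1/3}/8$. The three bounds together give $z\ge\rho/8$.

**The matching task.** If $\rho\ge1/20$, any task works. Otherwise, give every class except the first the success probability $q_0=12\rho q_*<q_*$. Let $Y$ be the mean of $n$ independent $\mathrm{Bernoulli}(q_0)$ variables. Monotonicity, Lemma 2(iii), and Jensen's inequality conditional on one success give

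$$\Phi(\mathrm{uniform})\ge\mathbb E[Y\gamma(Y)]\ge q_0\,\gamma(1/n+q_0)\ge3q_*\rho^{-1/2}.$$

The last step uses $1/n+q_0+\delta\le(1+12+4/3)\rho^3<16\rho^3$.

Let $p$ be a global maximizer or a limit point of either flow from the uniform policy. Then $\Phi(p)\ge\Phi(\mathrm{uniform})$. If $p_1>0$, we also have $D_1=D$. Lemma 2(ii) gives $(1-T)\lambda(T)\le T^{-1/2}\le p_1^{-1/2}$, so Eq. (9) implies

$$(1-q_*)\mathbb E[R_1\lambda(R_1)]\le q_*p_1^{-1/2}.$$

Conditioning on $G_1$ and applying Lemma 2(iii),

$$\Phi(p)\le\pi q_*+4(1-q_*)\mathbb E[R_1\lambda(R_1)]\le8q_*p_1^{-1/2}.$$

Comparing the two bounds gives $p_1\le64\rho/9<8\rho$. This also holds if $p_1=0$. Hence $J\le p_1q_*+q_0\le20\rho q_*$. □

### A.4 Proof of Proposition 2

Bernstein polynomials form a basis, so $\lambda$ is constant exactly when $\omega$ is. In that case $D_e=\lambda q_e$, and stationarity forces $J=q_*$.

Suppose $\lambda(x)\ne\lambda(1-x)$ for some $x\in(0,1)$. At $p=(x,1-x)$,

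$$D_1-D_2=q_1(1-q_2)\lambda(x)-q_2(1-q_1)\lambda(1-x).$$

Choose $q_1,q_2\in(0,1)$ with odds ratio $\lambda(1-x)/\lambda(x)$. This policy is stationary and suboptimal.

In the remaining case, $\lambda$ is symmetric and nonconstant, so Eq. (10) applies. Choose $x$ with $L\ne1$, choose $s$ with $(2s-1)(L-1)>0$, and set $q_3=\mu>s$. The resulting policy is again stationary and suboptimal. □

### A.5 Proof of Theorem 3

With one logit per trajectory, the score of $\tau$ is its coordinate vector minus $P$. The advantages sum to zero, so the $P$ terms cancel. The Fisher matrix is also the Jacobian from logits to probabilities. Thus, under the natural flow, $\dot P(\tau)$ is the expected coefficient of $\nabla\log P(\tau)$ in the update. For $\tau$ in class $e$, Eq. (8) gives

$$\frac{\dot P(\tau)}{P(\tau)}=\begin{cases}\mathbb E[(1-p_e-R_e)\lambda(p_e+R_e)],&G(\tau)=1,\\ -\mathbb E[R_e\lambda(R_e)],&G(\tau)=0.\end{cases}$$

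Successful trajectories never lose mass. Consequently $\mathbb ER_e$, the successful mass outside class $e$, is nondecreasing. If another class is viable, every failure in $e$ decays at rate at least $\lambda_{\min}\mathbb ER_e(0)>0$. If no other class is viable, then $R_e=0$, and the failures in $e$ keep their initial mass. This gives both limits. For direct sampling, Lemma 1 gives $\dot J=\lambda(J)J(1-J)$, which completes (a).

For (b), let $b$ and $y$ be the logits of $p=p_1$ and $q=q_1$. Here $R_1=0$, so the proof of Proposition 1 gives

$$\dot b=\lambda(p)\,q\,p(1-p),\qquad\dot y=(1-q)\dot b.$$

Therefore $y+e^y-b$ is constant, and $y$ increases. Moreover, $\frac d{dt}e^b=\lambda(p)qp^2\le\lambda_{\max}$. It follows that $e^y\le\log t+O(1)$, while $1-J\ge1/(1+e^y)$.

Under direct sampling,

$$\frac d{dt}e^b=\lambda(J)qp^2,\qquad\frac d{dt}e^y=\lambda(J)pq^2. \tag{12}$$

Both $p$ and $q$ increase, so these derivatives are bounded below by positive constants. Hence $1-J\le e^{-b}+e^{-y}=O(1/t)$. □

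### A.6 Proof of Theorem 4

**Cost and expectation.** At most one class is split. Writing $\psi_c$ for the score of $\tau_c$,

$$\widehat g_{\rm pair}=\sum_{c<d}x_cx_d\,\omega_{k_{cd}}\big(G(\tau_c)-G(\tau_d)\big)(\psi_c-\psi_d). \tag{13}$$

For singleton blocks this is Eq. (7).

Condition on the effect labels, which determine the blocks. The representatives are independent, so $k_{cd}$ is independent of $(\tau_c,\tau_d)$. If these blocks have effects $e$ and $f$, possibly equal, then

$$\mathbb E\big[(G(\tau_c)-G(\tau_d))(\psi_c-\psi_d)\big]=(q_e-q_f)\nabla\log\frac{p_e}{p_f}+\nabla q_e+\nabla q_f.$$

Writing $c\subset e$ when block $c$ has effect $e$, we obtain Eq. (6) with

$$w_{ef}p_ep_f=\mathbb E\sum_{c\subset e,\;d\subset f}x_cx_d\omega_{k_{cd}},\qquad w_ep_e=\mathbb E\sum_{c\subset e}\sum_{d\ne c}x_cx_d\omega_{k_{cd}}.$$

Without the factors $\omega$, the first expectation equals $(1-1/M)p_ep_f$. Every block has $x_c\le\lceil M/2\rceil/M\le2/3$, so the second, without $\omega$, lies in $[p_e/3,p_e]$. All coefficients therefore lie in $[w,\bar w]$.

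**Natural flow with fixed continuations.** Equation (6) gives $\dot p_e=p_e\sum_{f\ne e}w_{ef}p_f(q_e-q_f)$. Hence

$$\dot J=\sum_{e<f}w_{ef}p_ep_f(q_e-q_f)^2\ge0,\qquad\frac d{dt}\log p_1\ge w(q_*-J).$$

Integrating the second inequality and using the first proves the stated rate.

**Ordinary flow with fixed continuations.** Put $y_e=e^{b_e}$ and $Z=\sum_ey_e$. The sum of the logits is constant, $y_1$ is nondecreasing, and

$$\frac d{dt}\frac1{y_e}=\frac1{Z^2}\sum_{f\ne e}w_{ef}y_f(q_f-q_e)\le\frac{\bar w}Z. \tag{14}$$

We must have $\int_0^\infty dt/Z=\infty$. Otherwise, all $y_e$ would be bounded away from zero. Their constant product would then bound $Z$ above, a contradiction.

We prove that $y_e\to0$ for every suboptimal class, by induction upward through the distinct values of $q$. Fix $q_e<q_*$, and suppose $y_f\to0$ whenever $q_f<q_e$. Put $H=\sum_{f:q_f>q_e}y_f\ge y_1(0)$. The sum in Eq. (14) is eventually at least $cH$ for some $c>0$. Thus $y_e$, and the variables of all classes tied with $e$, are eventually decreasing. It follows that $Z-H$ is bounded and $H/Z$ is bounded away from zero. Eventually $\frac d{dt}(1/y_e)\ge c'/Z$ for some $c'>0$, so $y_e\to0$. Since $Z\ge y_1(0)$, we conclude that $J\to q_*$. This proves (a).

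**Trainable continuations.** Under the tabular natural flow, $\dot J$ is the expectation of Eq. (13) with $\psi_c$ replaced by $G(\tau_c)$. For blocks with effects $e$ and $f$,

$$\mathbb E\big(G(\tau_c)-G(\tau_d)\big)^2=(q_e-q_f)^2+q_e(1-q_e)+q_f(1-q_f).$$

The law of total variance now gives

$$\dot J=\sum_{e<f}w_{ef}p_ep_f(q_e-q_f)^2+\sum_ew_ep_eq_e(1-q_e)\ge wJ(1-J).$$

On the task of Theorem 3(b), Eq. (12) holds with $\lambda(J)$ replaced by $w_{12}$ and $w_1$, respectively. Both are at least $w$, so $1-J(t)=O(1/t)$. □
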